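# Short Proofs for Learning Anonymous Pricing in Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teng and Wang [TW26] proved that near-optimal anonymous prices can be learned for online resource allocation with large budgets, $n$ heterogeneous buyers, and an unknown arrival order. Their pricing query theorem uses $n$ queries to each buyer's distribution. We prove it in about a page, from weak duality, a telescoping sum, and Markov's inequality. The proof also gives a stronger statement: $n$ queries *in total* are enough, rather than $n^2$. We also give a short proof of their sample complexity theorem for static prices. It replaces pseudo-dimension by a union bound, and it divides the number of samples by the smallest budget.

## 1 Introduction

A seller holds limited supplies of $m$ resources and serves $n$ buyers one at a time, aiming to maximize their total value. The buyers' requests are independent, but their distributions are unknown and may differ. When supplies are large, Ghuge, Singla, and Wang [GSW25] showed that dynamic prices learned from samples are nearly optimal. Teng and Wang [TW26] showed that the prices can even be *anonymous*, ignoring both who the buyer is and what has been sold. They learn a static price vector from samples, and a distribution over price vectors from pricing queries. Each of their two proofs spends most of its effort on one obstacle.

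- *Correlation.* For pricing queries, both the welfare of the learned prices and their chance of exhausting a resource depend on the learning run. The proof handles this with a no-regret lemma from [GSW25], a generalized Freedman inequality, Bernstein's inequality, an auxiliary two-stage algorithm, and a separate variance estimate.
- *Uniform convergence.* For samples, the proof bounds a pseudo-dimension. It also needs dummy buyers, a general-position argument, and a passage to truncated consumption and back.

This leads to the following question.

> *Can these guarantees be proved **directly**, with no loss in generality or in the parameters?*

### 1.1 Model

We use the model of [TW26].

#### 1.1.1 Online Resource Allocation

Buyer $i\in[n]$ has a request $\gamma_i=(v_i,a_i,\Theta_i)$, drawn independently from a distribution $\mathcal D_i$. A decision $\theta\in\Theta_i$ has value $v_i(\theta)\ge0$ and consumes $a_i(\theta)\in[0,1]^m$. Every request has a null decision with zero value and zero consumption. The budgets are $B=(B_1,\dots,B_m)$, with $B_j\le n$ as in [TW26]. Write $B_{\min}=\min_jB_j$.

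The benchmark is the value of the configuration LP,

$$
\mathsf{Opt}:=\sup\Big\{\sum_i\mathbb E[v_i(\theta_i)]\ :\ \sum_i\mathbb E[a_i(\theta_i)]\le B\Big\},\tag{LP}
$$

where each $\theta_i\in\Theta_i$ is a randomized function of $\gamma_i$. This is at least the expected hindsight optimum. We assume $0<\mathsf{Opt}<\infty$.

#### 1.1.2 Pricing Mechanisms

A buyer facing prices $\lambda\in\mathbb R^m_{\ge0}$ takes a *best response*, that is, a decision maximizing her utility $v_i(\theta)-\langle\lambda,a_i(\theta)\rangle$. As in [TW26, Section 3], each request breaks ties by an arbitrary fixed rule, possibly randomized. Appendix B covers fully adversarial ties.

An **anonymous pricing** fixes a distribution over price vectors and shows every buyer an independent draw from it. A **static pricing** shows every buyer the same vector. The sale closes once some resource has less than one unit left, so no budget is exceeded. (Continuing to sell the remainder could only add welfare.) We write $\mathsf{Alg}$ for the welfare obtained. The arrival order is adversarial.

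#### 1.1.3 Learning from Samples / Queries

A **sample** from $\mathcal D_i$ reveals a fresh request in full. A **pricing query** to $\mathcal D_i$ posts a price vector to a fresh request and reveals the consumption of its best response. It does not reveal any value.

### 1.2 Main Results

We answer the question positively for both theorems. Call $\mathcal D_i$ *generic* if, at every fixed price vector, distinct decisions almost surely have distinct utilities.

**Theorem 1.1** (Informal Theorem 2.1). *Suppose the distributions are generic, each request has at most $K$ decisions, and $B_{\min}=\Omega(\epsilon^{-2}\log(m/\epsilon))$. A static pricing with welfare $(1-O(\epsilon))\mathsf{Opt}$ can be learned from $O\big(1+\frac{m\log(mnK/\epsilon)}{\epsilon^2B_{\min}}\big)$ samples per distribution.*

**Theorem 1.2** (Informal Theorem 3.1). *Suppose $\mathsf{Opt}$ is known within a factor $\beta$, and $B_{\min}=\Omega(\epsilon^{-2}\log(nm\beta/\epsilon))$. For arbitrary distributions, an anonymous pricing with welfare $(1-O(\epsilon))\mathsf{Opt}$ can be learned from $n$ pricing queries in total.*

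These imply Theorems 2.1 and 3.1 of [TW26], respectively. Our query learner differs from theirs, but it outputs a mechanism of the same form. The proof of Theorem 1.1 quotes only the Chernoff bound. The proof of Theorem 1.2 quotes no concentration or regret bound, and consists of Section 3 together with the two elementary lemmas of Section 2.1.

### 1.3 Technical Overview

**Ideas for sample complexity.** The empirical dual has an optimal vertex, and a vertex is determined by at most $m$ samples. Once we condition on those samples, the price vector is fixed and all other samples are fresh. A Chernoff bound and a union bound over the possible vertices finish the argument.

**Ideas for pricing query complexity.** There are three steps.

- **Query one random buyer per update.** Picture an $n\times n$ table whose rows are buyers and whose columns are the learned price vectors. Learning tries one random entry in each column, and the auction tries one random entry in each row. The conditional mean consumptions in the two phases therefore have the same sum.
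- **Keep the final price.** Our update makes the error term in weak duality telescope exactly. What remains is a welfare *surplus* of $p_j/\epsilon$ for each resource $j$, where $p_j$ is its final price.
- **Let the surplus pay for exhaustion.** Exhausting a resource costs at most $n\,\mathsf{Opt}$, which the surplus covers when $p_j$ is large. So we only need to rule out that the auction exhausts resource $j$ *while $p_j$ is small*. One exponential moment does this, and the correlation never has to be analyzed.

### 1.4 Related Work

**Exponential pricing.** The closest work is [TW26]. From it we take the idea of posting a uniformly random price vector from the learning run, and the bound $n\,\mathsf{Opt}$ on unconstrained welfare. Lemmas 2.2 and 2.3 are standard steps that also appear there. Unnormalized exponential prices, with the observation that overuse would push a price above $\mathsf{Opt}$, are the basis of [GSW25]. Devanur, Jain, Sivan, and Wilkens [DJSW19] solve offline allocation problems by sampling requests independently and updating a multiplicative potential, and our learner follows that pattern.

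**Learning from pricing queries.** Faw, Singla, and Wang [FSW26] obtain near-optimal welfare from one pricing query per distribution by simulating a random-order algorithm. In their mechanism, a sampled buyer faces the state that her own sample faced, and an unsampled buyer faces a uniformly random state. The prices thus depend on the buyer's identity. They compare the two phases through matched conditional increments, using martingale inequalities and a second-moment argument for the correlation. Lemma 3.3 also matches conditional means, using the standard exponential supermartingale found in decoupling arguments [dlPG99]. Earlier, [RSUW17] studied welfare maximization from purchase feedback for identically distributed buyers.

**Dual prices from samples.** Combining an empirical dual solution with complementary slackness and a union bound goes back to [DH09, AWY14]. Generalization of Walrasian prices is studied in [HMRRV16]. Conditioning on the few samples that determine the output is the sample compression argument of Littlestone and Warmuth [LW86].

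## 2 Sample Complexity of Static Pricing

This section proves the following theorem.

**Theorem 2.1.** *Let $\epsilon\in(0,1/2]$. Suppose every $\mathcal D_i$ is generic and every request has at most $K$ decisions. Suppose also that*

$$
B_{\min}\ge\frac{12\ln(m/\epsilon)}{\epsilon^2}\qquad\text{and}\qquad \epsilon^2NB_{\min}\ge24\,m\ln\frac{mnNK^2}{\epsilon}.\tag{1}
$$

*Then from $N$ samples of each $\mathcal D_i$ one can compute a static pricing with $\mathbb E[\mathsf{Alg}]\ge(1-5\epsilon)\mathsf{Opt}$.*

Given the first condition in (1), the second holds for $N=\big\lceil Cm\ln(mnK/\epsilon)/(\epsilon^2B_{\min})\big\rceil$, where $C$ is a large absolute constant. Since $1/\epsilon\le B_{\min}\le n$, this is within the $m\epsilon^{-2}\operatorname{polylog}(m,n,K)$ samples allowed in [TW26].

### 2.1 Notations and Two Basic Lemmas

Let $\mathsf{Wel}(\lambda)$ and $c(\lambda)\in\mathbb R^m$ be the expected total value and expected total consumption when all $n$ buyers best respond to $\lambda$, ignoring the budgets. The next two lemmas hold for arbitrary distributions.

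**Lemma 2.2.** *For every $\lambda\ge0$ and $\alpha\in[0,1]$,*

$$
\mathsf{Wel}(\lambda)\ge\alpha\,\mathsf{Opt}+\langle\lambda,\,c(\lambda)-\alpha B\rangle .
$$

*Proof.* The buyers' expected total utility is $U=\mathsf{Wel}(\lambda)-\langle\lambda,c(\lambda)\rangle$. They could take their null decisions, so $U\ge0$. They could follow any feasible solution of (LP), so $U\ge\mathsf{Opt}-\langle\lambda,B\rangle$. Hence $U\ge\alpha U\ge\alpha(\mathsf{Opt}-\langle\lambda,B\rangle)$. ∎

Now fix an anonymous pricing. Draw each buyer's request, price vector, and best response before the auction starts, independently across buyers. Let $V_i$ and $A_i\in[0,1]^m$ be the value and consumption of buyer $i$'s best response, and let $X=\sum_iA_i$ be the total demand. These variables do not depend on the arrival order, although the order may depend on them.

**Lemma 2.3.** *For every arrival order,*

$$
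\mathbb E[\mathsf{Alg}]\ge\Big(1-\sum_j\Pr[X_j>B_j-1]\Big)\sum_i\mathbb E[V_i].
$$

*Proof.* Consider the event that $X_j-A_{i,j}\le B_j-1$ for all $j$. On this event, the buyers before $i$ leave at least one unit of every resource, so $i$ receives $V_i$. The event involves only the other buyers, so it is independent of $V_i$. Its probability is at least $1-\sum_j\Pr[X_j>B_j-1]$. Sum over $i$. ∎

### 2.2 Proving Theorem 2.1

We may assume $\epsilon<1/5$, since the claim is trivial otherwise. Index the samples by $r\in[nN]$, and let $u_r(\lambda)\ge0$ be the maximum utility of sample $r$ at prices $\lambda$. The learner outputs the lexicographically smallest minimizer $\hat\lambda$ of the empirical dual objective

$$
F(\lambda)=(1-2\epsilon)N\langle\lambda,B\rangle+\sum_ru_r(\lambda),\qquad\lambda\ge0 .
$$

It exists because $F$ is continuous and tends to infinity with $\|\lambda\|$, and it can be found by linear programming. We show that $\hat\lambda$ approximately clears the true market.

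**Lemma 2.4.** *With probability at least $1-\epsilon$, every $j$ satisfies $c_j(\hat\lambda)\le(1-\epsilon)B_j$, and every $j$ with $\hat\lambda_j>0$ satisfies $c_j(\hat\lambda)\ge(1-3\epsilon)B_j$.*

We first deduce the theorem.

*Proof of Theorem 2.1.* Fix samples for which the conclusion of Lemma 2.4 holds. Lemma 2.2 with $\alpha=1-3\epsilon$ gives $\mathsf{Wel}(\hat\lambda)\ge(1-3\epsilon)\mathsf{Opt}$. In the auction, $\mathbb E[X_j]\le(1-\epsilon)B_j$, while $B_j-1\ge(1-\epsilon/2)B_j$. The Chernoff bound (Theorem A.1) therefore gives

$$
\Pr[X_j>B_j-1]\le e^{-\epsilon^2B_j/12}\le\epsilon/m .
$$

Applying Lemma 2.3 and averaging over the samples, $\mathbb E[\mathsf{Alg}]\ge(1-\epsilon)^2(1-3\epsilon)\mathsf{Opt}\ge(1-5\epsilon)\mathsf{Opt}$. ∎

*Proof of Lemma 2.4.* **Listing the candidates.** Consider the following labeled linear equations in $\lambda$.

- Label $j\in[m]$ says that $\lambda_j=0$.
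- Label $(r,k,k')\in[nN]\times[K]^2$ says that the $k$-th and $k'$-th decisions of sample $r$ have equal utility. It reads $0=0$ if either decision does not exist.

There are at most $L:=mnNK^2/\epsilon$ labels. The hyperplanes among these equations cut the orthant into polyhedra, on each of which $F$ is affine. The point $\hat\lambda$ is a vertex of any such polyhedron containing it. Otherwise it would be the midpoint of two other minimizers, one of them lexicographically smaller. So $\hat\lambda$ is the unique solution of some $m$ of the equations.

For an $m$-tuple $I$ of labels, let $\lambda^I$ be the solution of its equations if that solution exists, is unique, and is nonnegative. Otherwise set $\lambda^I=0$. Then $\hat\lambda=\lambda^I$ for some $I$.

**Testing one candidate.** Fix $I$ and $j$, and put $M=NB_j$. By (1), $m\le\epsilon M/2$. Condition on the at most $m$ samples named in $I$, which fixes $\lambda^I$. By genericity, each unnamed sample almost surely has a unique best response to $\lambda^I$. Let $Z^I_j$ be the total consumption of resource $j$ by these responses. It is a sum of independent $[0,1]$ variables, with mean between $Nc_j(\lambda^I)-m$ and $Nc_j(\lambda^I)$. Consider the implications

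$$
\begin{aligned}
c_j(\lambda^I)>(1-\epsilon)B_j\ &\Longrightarrow\ Z_j^I>(1-2\epsilon)M,\\
c_j(\lambda^I)<(1-3\epsilon)B_j\ &\Longrightarrow\ Z_j^I<(1-2\epsilon)M-m.
\end{aligned}\tag{2}
$$

At most one premise holds. By Theorem A.1 with $\delta=\epsilon/2$, (2) fails with probability at most $e^{-\epsilon^2M/12}\le L^{-2m}$. Hence, with probability at least $1-mL^{-m}\ge1-\epsilon$, both (2) and the uniqueness of best responses hold for all $I$ and $j$.

**Using optimality.** On that event, take $I$ with $\lambda^I=\hat\lambda$, and change $\hat\lambda_j$ by a small amount $h>0$. The unnamed samples keep their best responses. Raising the price cannot increase a named sample's utility, so the change in $F$ is at most $h\big((1-2\epsilon)M-Z^I_j\big)$. Optimality gives $Z^I_j\le(1-2\epsilon)M$.

If $\hat\lambda_j>0$, we can also lower the price. Each named sample gains at most $h$, so the change in $F$ is at most $h\big(Z^I_j+m-(1-2\epsilon)M\big)$. Optimality gives $Z^I_j\ge(1-2\epsilon)M-m$. The contrapositives of (2) now prove the lemma. ∎

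## 3 Pricing Query Complexity of Anonymous Pricing

In this section the distributions are arbitrary, and the decision sets need not be finite.

**Theorem 3.1.** *Let $\epsilon\in(0,1/2]$. Suppose we are given $\widehat{\mathsf{Opt}}$ with $\widehat{\mathsf{Opt}}\le\mathsf{Opt}\le\beta\,\widehat{\mathsf{Opt}}$, and suppose $B_{\min}\ge2\epsilon^{-2}\ln(nm\beta/\epsilon)$. Algorithm 1 makes $n$ pricing queries in total, and its anonymous pricing satisfies $\mathbb E[\mathsf{Alg}]\ge(1-7\epsilon)\mathsf{Opt}$ for every arrival order.*

No distribution is queried more than $n$ times, so this contains [TW26, Theorem 3.1], which allows $T\ge n$ queries to each. We may assume $\epsilon<1/7$, since the claim is trivial otherwise.

> **Algorithm 1: Multiplicative Pricing with Random Buyers**
>
> *Learning phase.* Let $b=(1-3\epsilon)B/n$ and $\lambda^{\rm init}=\epsilon^2\,\widehat{\mathsf{Opt}}/m$. Set $\lambda^{(1)}_j=\lambda^{\rm init}$ for every $j$. For $t=1,\dots,n$:
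>
> 1. Pick $i_t\in[n]$ uniformly, independently of the past.
> 2. Query $\mathcal D_{i_t}$ at prices $\lambda^{(t)}$, and observe the consumption $d^{(t)}\in[0,1]^m$.
> 3. For every $j$, set $\displaystyle\lambda^{(t+1)}_j=\lambda^{(t)}_j\cdot\frac{1+\epsilon d^{(t)}_j}{1+\epsilon b_j}$.
>
> *Auction phase.* For each arriving buyer, draw $t\in[n]$ uniformly and independently, and post $\lambda^{(t)}$.

### 3.1 Notations

Let $\mathcal H_t$ be the history of the first $t$ queries, so that $\mathcal H_{t-1}$ determines $\lambda^{(t)}$. Let $p=\lambda^{(n+1)}$ be the final price vector, which is never posted. All prices lie between $2^{-n}\lambda^{\rm init}$ and $2^n\lambda^{\rm init}$, so the expectations below are finite. Define

$$
\mu^{(t)}=\frac{c(\lambda^{(t)})}{n},\qquad W=\frac1n\sum_{t=1}^n\mathsf{Wel}(\lambda^{(t)}).
$$

Given $\mathcal H_n$, define $V_i$, $A_i$, and $X$ for the auction as in Section 2.1. Each query goes to a uniform buyer, and each buyer sees a uniform price vector. Therefore

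$$
\mathbb E[d^{(t)}\mid\mathcal H_{t-1}]=\mu^{(t)},\qquad
\mathbb E[X\mid\mathcal H_n]=\sum_t\mu^{(t)},\qquad
\sum_i\mathbb E[V_i\mid\mathcal H_n]=W.\tag{3}
$$

### 3.2 Proof of Theorem 3.1

We use two facts about the final prices. The first says that high final prices come with surplus welfare.

**Lemma 3.2.** $\displaystyle\ \mathbb E[W]\ge(1-5\epsilon)\mathsf{Opt}+\frac1\epsilon\sum_j\mathbb E[p_j].$

The second says that high demand in the auction rarely comes with a low final price.

**Lemma 3.3.** *Let $s=\epsilon/(1+\epsilon)$. For every $j$,*

$$
\mathbb E\left[\frac{(1+s)^{X_j}}{p_j}\right]\le\frac{e^{\epsilon(1-3\epsilon)B_j}}{\lambda^{\rm init}} .
$$

We first deduce the theorem.

*Proof of Theorem 3.1.* Since $B_{\min}\ge1$, serving any single buyer is feasible in (LP). So each buyer contributes at most $\mathsf{Opt}$ to $\mathsf{Wel}(\lambda)$, and $W\le n\,\mathsf{Opt}$ always. Lemma 2.3, applied conditionally on $\mathcal H_n$, gives

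$$
\mathbb E[\mathsf{Alg}\mid\mathcal H_n]\ge W-n\,\mathsf{Opt}\sum_j\Pr[X_j>B_j-1\mid\mathcal H_n].
$$

Taking expectations and using Lemma 3.2,

$$
\mathbb E[\mathsf{Alg}]\ge(1-5\epsilon)\mathsf{Opt}+\sum_j\mathbb E\Big[\frac{p_j}{\epsilon}-n\,\mathsf{Opt}\cdot\mathbf 1\{X_j>B_j-1\}\Big].\tag{4}
$$

The $j$-th bracket is always at least $-n\,\mathsf{Opt}$, and it is nonnegative outside the event

$$
\mathsf{Bad}_j=\{X_j>B_j-1\ \text{ and }\ p_j<\epsilon n\,\mathsf{Opt}\}.
$$

We have $1+s\le2$ and $\ln(1+s)\ge\frac{s}{1+s}=\frac{\epsilon}{1+2\epsilon}\ge\epsilon(1-2\epsilon)$. So on $\mathsf{Bad}_j$,

$$
\frac{(1+s)^{X_j}}{p_j}\ge\frac{e^{\epsilon(1-2\epsilon)B_j}}{2\epsilon n\,\mathsf{Opt}} .
$$

Markov's inequality and Lemma 3.3 give

$$
\Pr[\mathsf{Bad}_j]\le\frac{2\epsilon n\,\mathsf{Opt}}{\lambda^{\rm init}}\,e^{-\epsilon^2B_j}\le\frac{2nm\beta}{\epsilon}\Big(\frac{\epsilon}{nm\beta}\Big)^2\le\frac{2\epsilon}{nm}.
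$$

The sum in (4) is therefore at least $-2\epsilon\,\mathsf{Opt}$, which proves the theorem. ∎

*Proof of Lemma 3.2.* Apply Lemma 2.2 to each $\lambda^{(t)}$ with $\alpha=1-3\epsilon$, and average over $t$:

$$
W\ge(1-3\epsilon)\mathsf{Opt}+\sum_t\langle\lambda^{(t)},\mu^{(t)}-b\rangle .\tag{5}
$$

By (3), replacing $\mu^{(t)}$ with $d^{(t)}$ does not change the expectation of the right side. The update rule can be rewritten as

$$
\epsilon\lambda_j^{(t)}\big(d_j^{(t)}-b_j\big)=(1+\epsilon b_j)\big(\lambda_j^{(t+1)}-\lambda_j^{(t)}\big).
$$

Summing over $t$ and using $0\le b_j\le1$,

$$
\sum_t\lambda_j^{(t)}\big(d_j^{(t)}-b_j\big)=\frac{1+\epsilon b_j}{\epsilon}\big(p_j-\lambda^{\rm init}\big)\ge\frac{p_j}{\epsilon}-\frac{2\lambda^{\rm init}}{\epsilon}.
$$

Sum over $j$, and note that $2m\lambda^{\rm init}/\epsilon\le2\epsilon\,\mathsf{Opt}$. ∎

*Proof of Lemma 3.3.* A convex function on $[0,1]$ lies below its chord, so

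$$
(1+s)^x\le1+sx\qquad\text{and}\qquad\frac1{1+\epsilon x}\le1-sx\qquad\text{for }x\in[0,1].
$$

Given $\mathcal H_n$, the variables $A_{1,j},\dots,A_{n,j}$ are independent. The first inequality and (3) give

$$
\mathbb E\big[(1+s)^{X_j}\mid\mathcal H_n\big]\le\prod_i\big(1+s\,\mathbb E[A_{i,j}\mid\mathcal H_n]\big)\le e^{s\,\mathbb E[X_j\mid\mathcal H_n]}=\prod_te^{s\mu_j^{(t)}}.
$$

The final price $p_j=\lambda^{\rm init}(1+\epsilon b_j)^{-n}\prod_t\big(1+\epsilon d_j^{(t)}\big)$ is determined by $\mathcal H_n$. Hence

$$
\mathbb E\left[\frac{(1+s)^{X_j}}{p_j}\right]\le\frac{(1+\epsilon b_j)^n}{\lambda^{\rm init}}\cdot\mathbb E\left[\prod_{t=1}^n\frac{e^{s\mu_j^{(t)}}}{1+\epsilon d_j^{(t)}}\right].
$$

By the second inequality and (3), the $t$-th factor has conditional mean at most $e^{s\mu_j^{(t)}}\big(1-s\mu_j^{(t)}\big)\le1$ given $\mathcal H_{t-1}$. The earlier factors are determined by $\mathcal H_{t-1}$. Conditioning successively for $t=n,\dots,1$ shows that the product has mean at most $1$. Finally, $(1+\epsilon b_j)^n\le e^{\epsilon nb_j}=e^{\epsilon(1-3\epsilon)B_j}$. ∎

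## References

[AWY14] S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 62(4), 2014.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[DH09] N. R. Devanur and T. P. Hayes. The Adwords problem: online keyword matching with budgeted bidders under random permutations. In *EC*, 2009.

[DJSW19] N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM*, 66(1), 2019.

[dlPG99] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[FSW26] M. Faw, S. Singla, and Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

[GSW25] R. Ghuge, S. Singla, and Y. Wang. Single-sample and robust online resource allocation. In *STOC*, 2025. arXiv:2505.02963.

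[HMRRV16] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? In *STOC*, 2016. arXiv:1511.00925.

[LW86] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[RSUW17] A. Roth, A. Slivkins, J. Ullman, and Z. S. Wu. Multidimensional dynamic pricing for welfare maximization. In *EC*, 2017. arXiv:1607.05397.

[TW26] Y. Teng and Y. Wang. Learning anonymous pricing for online resource allocation. arXiv:2606.26651, 2026.

## Appendix A: A Basic Probability Inequality

The following bound is used only in Section 2.2.

**Theorem A.1** (Chernoff bound). *Let $Z$ be a finite sum of independent $[0,1]$ variables. Let $M>0$, $\mu\in[0,M]$, and $\delta\in(0,1]$.*

- *If $\mathbb E[Z]\le\mu$, then $\Pr[Z\ge\mu+\delta M]\le e^{-\delta^2M/3}$.*
- *If $\mathbb E[Z]\ge\mu$, then $\Pr[Z\le\mu-\delta M]\le e^{-\delta^2M/3}$.*

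Both parts follow from Bernstein's inequality [BLM13, Chapter 2] with variance at most $M$. For the second, first scale the summands down so that the mean is exactly $\mu$.

## Appendix B: Extensions of Section 3

The proof in Section 3 does not rely on either of the following additions.

### B.1 Adversarial Tie-Breaking

Suppose ties may be broken differently in the two phases, or as a function of the history. Whenever Algorithm 1 would post $\lambda$, in either phase, let it post $\tilde\lambda$ instead. Here each $\tilde\lambda_j$ is drawn independently and uniformly from $[\lambda_j,(1+\epsilon)\lambda_j]$. The mechanism is still anonymous. We claim that $\mathbb E[\mathsf{Alg}]\ge(1-8\epsilon)\mathsf{Opt}$.

The maximum utility of a fixed request is a finite convex function of the prices. Such a function is differentiable almost everywhere [Roc70, Theorem 25.5]. For every best response $\theta$, the vector $-a(\theta)$ is a subgradient. So at a point of differentiability, all best responses have the same consumption, and hence the same value. Since every $\lambda_j$ is positive, $\tilde\lambda$ has a density. Tie-breaking therefore almost surely has no effect.

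Apply Lemma 2.2 at $\tilde\lambda$ with $\alpha=(1-3\epsilon)/(1+\epsilon)\ge1-4\epsilon$. Using $\lambda\le\tilde\lambda\le(1+\epsilon)\lambda$,

$$
\mathsf{Wel}(\tilde\lambda)\ge(1-4\epsilon)\mathsf{Opt}+\big\langle\lambda,\,c(\tilde\lambda)-(1-3\epsilon)B\big\rangle .
$$

In Section 3, replace $\mathsf{Wel}(\lambda)$ and $c(\lambda)$ by their averages over $\tilde\lambda$. Then (3) still holds, and (5) holds with $1-4\epsilon$ as the coefficient of $\mathsf{Opt}$. All other steps are unchanged, which proves the claim.

### B.2 Few Queries per Distribution

The indices $i_1,\dots,i_n$ can be drawn before any query is made. Choose $k=O(\log(n/\epsilon))$ with $k!\ge n/\epsilon$. The probability that some index occurs at least $k$ times is at most $n\binom nk n^{-k}\le n/k!\le\epsilon$. In that case, make no queries and post arbitrary prices.

The auction is always feasible, so $\mathbb E[\mathsf{Alg}\mid\mathcal H_n]\le\mathsf{Opt}$. The change therefore loses at most $\epsilon\,\mathsf{Opt}$. Thus $O(\log(n/\epsilon))$ queries to each distribution suffice for welfare $(1-O(\epsilon))\mathsf{Opt}$.
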